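# Replicably Learning Linear Bandit Models from a Nearly Quadratic Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Two experimenters who share a random seed but collect independent data would like to report exactly the same linear model. In a $d$-dimensional linear bandit, the best known method needs on the order of $d^3/(\rho^2\varepsilon^2)$ pulls in the worst case to reach accuracy $\varepsilon$ and agree with probability $1-\rho$. Ordinary least squares needs only $d^2/\varepsilon^2$. We show that adaptive experiments remove the extra power of $d$. Our algorithm, *Seeded Candidate Elimination* (SCE), uses the seed to give every candidate answer a known reward, and measures only the candidates that can still win. It needs $d^{2+o(1)}/(\rho^2\varepsilon^2)$ pulls, up to logarithms in $1/\rho$. We prove that $\Omega(d^2/(\rho^2\varepsilon^2))$ pulls are necessary on every arm set. We also determine the value of each round of interaction. On the unit sphere, for any fixed number of rounds $R$, the sample complexity is $d^2\varepsilon^{-2}\big(\rho^{-2}+(d/\rho^2)^{1/R}\big)$ up to logarithms. The same rates are minimax optimal for replicable best-arm identification in linear bandits.

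## 1 Introduction

A model learned from expensive experiments is easier to trust if an independent repetition returns the same model. Impagliazzo et al. (2022) call an algorithm *$\rho$-replicable* if two runs with the same seed and independent data have identical outputs with probability at least $1-\rho$.

For example, two laboratories might study how $d$ ingredients affect the taste of a product. Each can test any of exponentially many recipes. They need not test the same recipes, but they want to publish the same conclusions.

A second example is adapted from Lindner et al. (2022). A car maker learns from passenger feedback which controllers are comfortable, and an auditor later repeats the study. If both obtain the same constraint, they approve the same controller for every future driving task.

Both are linear bandit problems in which all arm values must be learned to accuracy $\varepsilon$. Without replicability, a fixed design with $O(d^2/\varepsilon^2)$ pulls suffices. Passing its estimate through the optimal rounding scheme of Hopkins et al. (2024) gives replicability with $O(d^3/(\rho^2\varepsilon^2))$ pulls. Bun et al. (2023) asked whether replicable mean estimation must pay such an extra factor of $d$. Hopkins et al. (2024) proved that it must for vector samples and for non-adaptive coordinate samples. This leaves open *whether the factor is necessary for a learner that designs its own linear measurements*.

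We settle this question, up to a factor $d^{o(1)}$, with an idea from constraint learning. Lindner et al. (2022) observe that a known reward lets the learner discard options whose unknown linear value is still imprecise. Their design then targets only the options that remain uncertain. Our problem has no known reward, so we create one from the shared seed. We construct it so that the uncertain candidates span fewer and fewer dimensions as the required precision grows.

**Contributions.** We prove a lower bound of order $d^2/(\rho^2\varepsilon^2)$ for every arm set, and a stronger bound on the sphere for algorithms with few rounds (Section 3.1). We then present SCE (Section 3.3). It matches the first bound up to $d^{o(1)}$ and logarithms in $1/\rho$. For every fixed number of rounds, it matches the combined bounds on the sphere up to logarithms. Section 4 gives consequences for best-arm identification and constraint learning.

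## 2 Related Work

The closest work is Hopkins et al. (2024). They relate replicability to tilings of small surface area (see also Kindler et al., 2012). They show that $\ell_2$ mean estimation takes $\Theta(d^2/(\rho^2\varepsilon^2))$ vector samples, each of which corresponds to $d$ pulls. For $d$ separate coins they also give an adaptive algorithm, which saves computation and matches the non-adaptive sample complexity. Our Theorem 1 adapts their isoperimetric argument to general norms, and we borrow their use of a random rotation and shift. The $d^{2+o(1)}$ upper bound for general arm sets and the trade-off with rounds are, to our knowledge, new.

Esfandiari et al. (2023) introduce replicable bandits and construct a replicable least-squares estimator on a G-optimal design. This line of work, continued for instance by Bollini et al. (2026) and Deb and Banerjee (2026), studies regret and requires the whole sequence of decisions to replicate. We require only the output to replicate, as Hopkins et al. (2025) do for unstructured best-arm identification and reinforcement learning. Maiti et al. (2026) study the value of adaptivity in linear bandits without replicability.

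Designing experiments for a shrinking set of options goes back to Soare et al. (2014) and Fiez et al. (2019). From Lindner et al. (2022) we take the use of a known reward to shrink that set. They maximize the reward subject to a threshold on the unknown function, whereas we maximize the sum of the two.

Our random rewards use the Gumbel-max construction (see Maddison et al., 2014). It is a form of correlated sampling, which is a standard route to replicability (Ghazi et al., 2021; Bun et al., 2023). Trees of coordinates appear in correlated rounding (see Naor et al., 2025), and perturbations at decreasing scales resemble the cascades of Ruelle (1987).

Our lower bound for few rounds starts from the correlation between an estimator and a score, as in the privacy lower bounds of Cai et al. (2023). Trade-offs between rounds and linear measurements are known for other tasks, such as matrix recovery (Kacham and Woodruff, 2023).

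## 3 The Replicable Linear Model Identification Problem

Let $d\ge2$, and let the arm set $\mathcal X\subset\mathbb R^d$ be compact and span $\mathbb R^d$. Write $\|\phi\|_{\mathcal X}=\max_{x\in\mathcal X}|\phi^Tx|$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

**Definition 1.** The learner knows $\mathcal X$ but not $\phi\in\mathbb R^d$. Pulling $x\in\mathcal X$ returns $\phi^Tx+\eta$, where $\eta$ is centered and 1-sub-Gaussian given the seed and the past. The seed $\xi$ contains all of the learner's randomness.

- In *model identification*, a correct answer is a vector $\hat\phi$ with $\|\hat\phi-\phi\|_{\mathcal X}\le\varepsilon$.
- In *best-arm identification*, a correct answer is an arm $\hat x$ with $\phi^T\hat x\ge\max_{x\in\mathcal X}\phi^Tx-\varepsilon$.

An algorithm is *$(\varepsilon,\delta,\rho)$-valid* if, for every $\phi$, it is correct with probability at least $1-\delta$, and two runs with the same seed and independent noise return the same answer with probability at least $1-\rho$.

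An algorithm has *budget* $N$ if it never makes more than $N$ pulls. It uses *$R$ rounds* if its pulls form $R$ batches, each determined by the seed and the observations from earlier batches. Model identification with accuracy $\varepsilon$ gives best-arm identification with accuracy $2\varepsilon$: maximize $\hat\phi^Tx$ with a fixed rule for ties.

### 3.1 Lower Bounds

Our first bound does not depend on the shape of the arm set.

**Theorem 1 (Lower bound for every arm set).** *Let $\eta\sim\mathcal N(0,1)$ and $\rho,\delta\le1/100$. For every $\mathcal X$, every $(\varepsilon,\delta,\rho)$-valid algorithm for model identification has budget*
$$N\ge c\,\frac{d^2}{\rho^2\varepsilon^2}.$$
*The same holds for best-arm identification on the unit sphere.*

The proof is in Appendix A.1. For a fixed seed, each answer dominates on a cell of parameters. Accuracy forces most cells to be small. Each cell is surrounded by a layer of width about $N^{-1/2}$ on which two runs often disagree, and the Brunn–Minkowski inequality bounds the volume of these layers from below.

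With few rounds, more pulls are needed.

**Theorem 2 (Lower bound for $R$ rounds).** *Let $\mathcal X$ be the unit sphere, $\eta\sim\mathcal N(0,1)$ and $\rho,\delta\le1/100$. For either task, every $(\varepsilon,\delta,\rho)$-valid algorithm with $R$ rounds has budget*
$$N\ge\frac{c}{\ln^4(d/\rho)}\cdot\frac{d^2}{\varepsilon^2}\left(\frac d{\rho^2}\right)^{1/R}.$$

The proof, also in Appendix A.1, follows a matrix martingale that records the directions in which the answer still depends on $\phi$. Initially there are order $d$ such directions, and at the end there are essentially none. We show that one round can divide their number by only about $N\varepsilon^2/d^2$. This also suggests how an optimal algorithm should work: it should reduce the number of uncertain directions by the same factor in each round.

### 3.2 Estimating Linear Functions

We use three classical tools. The first is least squares on a G-optimal design.

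**Proposition 1** (Lattimore and Szepesvári, 2020, Chapters 20–21)**.** *For $\varepsilon\le1$, a fixed design with at most $Cd(d+\ln(1/\delta))/\varepsilon^2$ pulls gives an estimate $\tilde\phi$ with $\|\tilde\phi-\phi\|_{\mathcal X}\le\varepsilon/4$ with probability at least $1-\delta$.*

The second is the optimal design for a single direction. Let $\|\cdot\|_{\mathcal X^*}$ be the norm dual to $\|\cdot\|_{\mathcal X}$. Its unit ball is the convex hull of $\mathcal X\cup-\mathcal X$.

**Proposition 2** (after Elfving, 1952)**.** *For $y\in\mathbb R^d$ and $\sigma>0$, a fixed design with at most $\|y\|_{\mathcal X^*}^2/\sigma^2+d+1$ pulls estimates $y^T\phi$. The error is a linear combination of the noise variables whose squared coefficients sum to at most $\sigma^2$.*

Indeed, by Carathéodory's theorem, $y=\sum_{j\le d+1}a_jx_j$ with $x_j\in\mathcal X$ and $\sum_j|a_j|=\|y\|_{\mathcal X^*}$. Pull $x_j$ exactly $\lceil|a_j|\|y\|_{\mathcal X^*}/\sigma^2\rceil$ times, and combine the sample means with weights $a_j$.

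The third tool, known as the $MM^*$ estimate, balances the cost of measuring a random direction against the harm of an error in a random direction.

**Proposition 3** (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3)**.** *For every norm $\|\cdot\|_{\mathcal X}$ on $\mathbb R^d$ there is an invertible matrix $\Gamma$ such that, for $g\sim\mathcal N(0,I_d)$, the numbers $w=\mathbb E\|\Gamma g\|_{\mathcal X}$ and $w_*=\mathbb E\|\Gamma^{-T}g\|_{\mathcal X^*}$ satisfy $ww_*\le Cd\ln(2d)$.*

### 3.3 An Algorithm Using Seeded Rewards

We must specify the candidate answers, their rewards, and the measurements. Fix $R$ and put
$$\kappa=\lceil12\ln(d/\rho)\rceil,\qquad b=\lceil(d/\rho^2)^{1/R}\rceil,\qquad\alpha=\frac{\varepsilon}{4C_0w\sqrt\kappa},$$
where $C_0$ is the universal constant of Lemma 2 in Appendix A.2.

**Candidates.** The seed contains a Haar-distributed orthogonal matrix $O$ and an independent uniform shift $\zeta\in[0,1)^d$. We work with the transformed parameter
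$$\psi=\alpha^{-1}O\Gamma^{-1}\phi+\zeta.$$
A candidate $z\in\mathbb Z^d$ stands for the model $\phi(z)=\alpha\Gamma O^T(z-\zeta)$.

The number $y^T\psi$ is a known affine function of $\phi$. We write $\mathrm{Measure}(y,\sigma^2)$ for its estimate from Proposition 2, using fresh pulls. This takes at most $\nu(y)^2/\sigma^2+d+1$ pulls, where
$$\nu(y)=\alpha^{-1}\|\Gamma^{-T}O^Ty\|_{\mathcal X^*}.$$

**Known rewards.** For $t=0,\dots,R$, split the coordinates into consecutive blocks of length $m_t=\min\{b^t,d\}$, the last one possibly shorter. These blocks are the nodes at level $t$ of a tree. The leaves are single coordinates, and the root, at level $R$, contains all coordinates. Nodes at different levels count as distinct even if their blocks coincide. We write $z_v$ for the restriction of $z$ to block $v$, and pad with zeros when needed.

For every non-leaf node $v$ and every $z\in\mathbb Z^v$, the seed contains an independent standard Gumbel variable $G_v(z)$. Let $T_t=\kappa^{-t}$. Define $r_i(z)=-z^2$ at a leaf $i$. At a node $v$ of level $t\ge1$, define
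$$r_v(z)=\sum_{u\text{ child of }v}r_u(z_u)+T_tG_v(z).$$
The *score* of $z$ at node $v$ is
$$f_v(z)=r_v(z)+2\psi_v^Tz,$$
a known reward plus an unknown linear function. Let $z^*$ maximize the score at the root. It depends only on $\phi$ and the seed, so two runs that both find $z^*$ agree.

**Uncertain sets.** Rewards added higher in the tree are smaller. As a result, $z^*_v$ is nearly optimal for $f_v$ at every node, with high probability. The Gumbel rewards leave only $O(\kappa)$ nearly optimal candidates per node. We keep them in an uncertain set $\mathcal U_v$ and measure only their differences. Round $t$ therefore measures $O(\kappa d/m_{t-1})$ directions, and we can afford a precision that grows with $m_t$:
$$\sigma_t^2=\frac{\gamma_t^2T_t^2}{128\,\kappa\,m_t},\qquad\gamma_t=1\ \ (t<R),\qquad\gamma_R=\rho/8.$$
The sets $\mathcal U_v$ and the pulls may differ between runs.

**Algorithm 1: Seeded Candidate Elimination (SCE).**

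1. Compute $\tilde\phi$ from Proposition 1, with failure probability $\min\{\delta,\rho/8\}$.
2. For each leaf $i$, set $\hat\psi_i=\mathrm{Measure}(e_i,1/(32\kappa))$ and $\mathcal U_i=\{z\in\mathbb Z:|z-\hat\psi_i|\le3/2\}$.
3. For $t=1,\dots,R$:
   - For each node $u$ at level $t-1$, let $z^u$ be the lexicographically first element of $\mathcal U_u$. For each $z\in\mathcal U_u$, set $h_u(z)=\mathrm{Measure}(2(z-z^u),|u|\sigma_t^2)$.
   - For each node $v$ at level $t$, let $\mathcal C_v=\prod_{u\text{ child of }v}\mathcal U_u$. On $\mathcal C_v$, define $\hat f_v(z)=r_v(z)+\sum_uh_u(z_u)$.
   - Set $\mathcal U_v=\{z\in\mathcal C_v:\hat f_v(z)\ge\max\hat f_v-3T_t/2\}$.
4. Let $\hat z$ maximize $\hat f_{\rm root}$. Return $\phi(\hat z)$ if $\|\phi(\hat z)-\tilde\phi\|_{\mathcal X}\le3\varepsilon/4$, and return $\tilde\phi$ otherwise.

Two conventions complete the description.

First, for $t=1$ the directions at leaf $i$ are multiples of $e_i$ with coefficient at most 6 in absolute value. We obtain all $h_i(z)$ by rescaling one additional call $\mathrm{Measure}(e_i,\sigma_1^2/36)$. Steps 1 and 2 and the iteration $t=1$ then form a single batch, so SCE uses $R$ rounds.

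Second, if a batch would raise the number of pulls in Steps 2–3 above
$$N_0=C\kappa^{2R+6}d^2\varepsilon^{-2}(b+\rho^{-2}),$$
we skip those pulls and return $\tilde\phi$.

Our main result bounds the sample complexity of this algorithm.

**Theorem 3 (SCE sample complexity).** *Let $\varepsilon\le1$, $\rho,\delta\le1/2$ and $1\le R\le d$. For every arm set, SCE is $(\varepsilon,\delta,\rho)$-valid for model identification, uses $R$ rounds, and has budget*
$$N\le C\kappa^{2R+6}\,\frac{d^2}{\varepsilon^2}\left(\frac1{\rho^2}+\Big(\frac d{\rho^2}\Big)^{1/R}\right)+C\,\frac{d\ln(1/\delta)}{\varepsilon^2}.$$
*With a suitable choice of $R$,*
$$N\le e^{C\sqrt{\ln d\,\ln\ln(8d)}}\,\ln^{10}(2/\rho)\,\frac{d^2}{\rho^2\varepsilon^2}+C\,\frac{d\ln(1/\delta)}{\varepsilon^2}.$$

The proof is in Appendix A.2. Besides controlling the uncertain sets, it shows that each measured direction is a combination of at most two uniformly oriented vectors. Proposition 3 then removes the dependence on the shape of $\mathcal X$.

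## 4 Examples and Applications

We now specialize the theorems, taking $\delta=1/100$, $\rho\le1/100$ and $\varepsilon\le1$.

**Instance 1: Unit sphere.** Here $\|\cdot\|_{\mathcal X}$ is the Euclidean norm. Theorems 1–3 give the following sample complexities for both tasks, up to logarithmic factors.

| Rounds | Sample complexity |
|---|---|
| $1$ (the previous best rate) | $d^3/(\rho^2\varepsilon^2)$ |
| $2$ | $d^{5/2}/(\rho\varepsilon^2)+d^2/(\rho^2\varepsilon^2)$ |
| fixed $R$ | $d^{2+1/R}/(\rho^{2/R}\varepsilon^2)+d^2/(\rho^2\varepsilon^2)$ |
| unrestricted | $d^{2+o(1)}/(\rho^2\varepsilon^2)$ |

The upper bounds hold on every arm set, so these are also the minimax rates over arm sets. Without replicability, best-arm identification on the sphere already needs order $d^2/\varepsilon^2$ pulls for small $\varepsilon$ (Wagenmaker et al., 2022), and one round attains this. Replicability thus leaves the minimax exponent of $d$ unchanged, but makes interaction necessary to attain it.

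**Instance 2: Arbitrary arm sets.** Model identification has the same complexity on all arm sets, up to the factors in Theorem 3. For $\mathcal X=\{e_1,\dots,e_d\}$, the quadratic rate was known, with only logarithmic losses (Hopkins et al., 2024). Our gain is for exponentially large sets, such as $\{-1,1\}^d$ or the feature vectors of a class of policies. If $\rho\le d^{-a}$ for a fixed $a>0$, then $1+\lceil1/(2a)\rceil$ rounds match Theorem 1 up to logarithms.

**Learning constraints.** Suppose we want to maximize a known reward $\theta^Tx$ subject to an unknown constraint $\phi^Tx\le\tau$, with $\tau$ known. Run SCE once. Recommend the best arm with $\hat\phi^Tx\le\tau-\varepsilon$, breaking ties by a fixed rule, or report that there is none.

With probability at least $1-\delta$, every recommended arm is feasible, and every arm with $\phi^Tx\le\tau-2\varepsilon$ is eligible. With probability at least $1-\rho$, two runs make the same recommendation. Both statements hold simultaneously for all $\theta$ and $\tau$.

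## 5 Conclusion

Known rewards let a learner ignore most options, even when the rewards are artificial. Drawing them from a shared seed reduces the worst-case dimension dependence of replicable linear model identification from $d^3$ to $d^{2+o(1)}$. The exponent 2 is optimal for every arm set, and $2+1/R$ is optimal on the sphere for $R$ rounds.

**Limitations and future work.** For constant $\rho$, a factor $\exp(O(\sqrt{\ln d\ln\ln d}))$ separates our bounds, and we do not know whether it can be made polylogarithmic. We count pulls in the worst case rather than in expectation. SCE enumerates the sets $\mathcal C_v$, and we make no claim of polynomial running time. Its pulls do not replicate, so it gives no regret bound in the model of Esfandiari et al. (2023). Best-arm identification can be easier than model identification on particular arm sets, and we have determined only its minimax rate.

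## A Proofs

### A.1 Lower Bounds

For a seed $\xi$ and an answer $o$, let $p_o(\phi)=\mathbb P_\phi(\text{output}=o\mid\xi)$. Given $(\phi,\xi)$, two runs disagree with probability
$$1-\sum_op_o(\phi)^2\ge1-\max_op_o(\phi).\tag{1}$$

**Proof of Theorem 1.** Let $K$ be the unit ball of $\|\cdot\|_{\mathcal X}$, and put $D=2^{25}\varepsilon$ and $\Theta=DK$. Let $\mu$ be Lebesgue measure on $\mathbb R^d$, normalized so that $\mu(\Theta)=1$.

*Each answer is correct on a subset of $\Theta$ of measure at most $32^{-d}$.* For model identification, this subset lies in a translate of $\varepsilon K$, which proves the claim.

For best-arm identification on the sphere, if $o$ is correct for $\phi\in\Theta$, then
$$\|\phi\|_2^2-(\phi^To)^2=(\|\phi\|_2-\phi^To)(\|\phi\|_2+\phi^To)\le2D\varepsilon.$$
So the subset lies in a cylinder of length $2D$ and radius $\sqrt{2D\varepsilon}$. The volumes $V_d$ of Euclidean unit balls satisfy $V_d\ge2V_{d-1}/d$, because the ball contains a double cone. The cylinder therefore has measure at most
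$$d(2\varepsilon/D)^{(d-1)/2}\le2^d(2^{-24})^{d/4}=32^{-d}.$$

*Cells.* Fix $\xi$, and let $s=1/(4\sqrt N)$. By the chain rule, the KL divergence between the transcripts under $\phi$ and $\phi'$ is at most $N\|\phi-\phi'\|_{\mathcal X}^2/2$. Pinsker's inequality gives
$$|p_o(\phi)-p_o(\phi')|\le\tfrac12\sqrt N\,\|\phi-\phi'\|_{\mathcal X}.$$
Define the compact cells $F_o=\{\phi\in\Theta:p_o(\phi)\ge3/4\}$. On $F_o+sK$ we have $p_o\ge5/8$, so these enlarged cells are disjoint. They lie in $(D+s)K$, so only finitely many are nonempty.

*Most of $\Theta$ is covered by small cells.* Let $\mathcal B=\Theta\setminus\bigcup_oF_o$. By (1) and replicability, $\mathbb E_\xi\,\mu(\mathcal B)\le4\rho$.

Call a cell small if $\mu(F_o)\le2\cdot32^{-d}$. For any other cell, $o$ is incorrect on at least half of $F_o$, and there the algorithm errs with probability at least $3/4$. Such cells therefore have expected total measure at most $8\delta/3$. Hence the small cells have expected total measure at least $1-4\rho-8\delta/3\ge1/2$.

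*Small cells expand quickly.* Let $H(a)=(1+a)^d-1$. A nonempty small cell has $\mu(F_o)^{1/d}\le1/16$, so the Brunn–Minkowski inequality gives
$$\mu(F_o+sK)\ge\big(\mu(F_o)^{1/d}+s/D\big)^d\ge\mu(F_o)\big(1+H(16s/D)\big).$$
For the other cells we use $\mu(F_o+sK)\ge\mu(F_o)$. Summing over all cells and averaging over $\xi$ yields
$$1+H(s/D)\ge1-4\rho+\tfrac12H(16s/D).$$
By convexity, $H(16a)\ge16H(a)$ and $H(a)\ge da$. Thus $7ds/D\le4\rho$, that is, $\sqrt N\ge7d/(16\rho D)$. ∎

**Proof of Theorem 2.** It suffices to treat best-arm identification. Put
$$B=(d/\rho^2)^{1/R},\qquad k=\lceil\log_2(d/\rho^2)\rceil,\qquad\omega=10\varepsilon.$$
If $R\ge k$, then $B\le2$ and Theorem 1 gives the claim. Assume $R<k$.

Draw $\phi\sim\mathcal N(0,(\omega^2/d)I)$ independently of $\xi$. Run $k$ copies of the algorithm in parallel, with the same seed and independent noise, and call their outputs $o_1,\dots,o_k$.

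Let $\bar x=\bar x(\phi,\xi)$ be the answer with $p_o(\phi)>1/2$ if there is one, and $\bar x=0$ otherwise. In both cases, the conditional probability of $o_1\ne\bar x$ is at most twice the left side of (1). If $\bar x\neq0$, each copy returns it with conditional probability above $1/2$. Hence
$$\mathbb P(\bar x\ne o_1)\le2\rho,\qquad\mathbb P\big(\bar x\notin\operatorname{span}(o_1,\dots,o_k)\big)\le2^{-k}.\tag{2}$$

*A matrix martingale.* Let $\mathcal F_t$ be generated by $\xi$ and the data of all copies in rounds $1,\dots,t$. Summing over the pulls in these rounds, define
$$\Lambda_t=\frac d{\omega^2}I+\sum xx^T,\qquad S_t=\frac d{\omega^2}\phi-\sum x\eta,\qquad M_t=\mathbb E[\bar xS_t^T\mid\mathcal F_t].$$
For $t\ge1$, the matrix $\Lambda_t$ is $\mathcal F_{t-1}$-measurable, and its trace is at most $W=d^2/\omega^2+kN$. The noise in round $t$ is centered and independent of $(\phi,\mathcal F_{t-1})$. Therefore $\mathbb E[M_t\mid\mathcal F_{t-1}]=M_{t-1}$.

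The posterior of $\phi$ given $\mathcal F_t$ is Gaussian with covariance $\Lambda_t^{-1}$, and $S_t=\Lambda_t(\phi-\mathbb E[\phi\mid\mathcal F_t])$. So $Z_t=\Lambda_t^{-1/2}S_t$ is standard Gaussian given $\mathcal F_t$. For any square-integrable random vector $y$, Bessel's inequality applied to each coordinate gives
$$\big\|\mathbb E[yZ_t^T\mid\mathcal F_t]\big\|_F^2\le\mathbb E[\|y\|_2^2\mid\mathcal F_t].\tag{3}$$
In particular, $\|M_t\Lambda_t^{-1/2}\|_F\le1$.

For $1\le t\le R$, let $n_t=(d/16)B^{-(t-1)}$. Let $P_t$ project orthogonally onto the eigenspaces of $\Lambda_t$ with eigenvalue above $W/n_t$. Then $P_t$ is $\mathcal F_{t-1}$-measurable, and
$$\operatorname{rank}P_t\le n_t,\qquad\|\Lambda_t^{1/2}(I-P_t)\|_{\rm op}\le\sqrt{W/n_t}.\tag{4}$$
Write $\|\cdot\|_{\rm nuc}$ for the nuclear norm. Jensen's inequality gives
$$a_t:=\mathbb E\|M_{t-1}(I-P_t)\|_{\rm nuc}\le\mathbb E\|M_t(I-P_t)\|_{\rm nuc}.\tag{5}$$
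We bound $a_1$ from below and from above.

*Before the first round.* We have
$$a_1\ge\mathbb E\operatorname{tr}\big(M_0(I-P_1)\big)=\frac d{\omega^2}\big(\mathbb E\,\bar x^T\phi-\mathbb E\,\bar x^TP_1\phi\big).$$
Since $P_1$ is independent of $\phi$ and has rank at most $d/16$, we have $\mathbb E\,\bar x^TP_1\phi\le\mathbb E\|P_1\phi\|_2\le\omega/4$.

Outside an event of probability at most $2\rho+\delta\le0.03$, the vector $\bar x$ is a correct answer. Also $\mathbb E\|\phi\|_2\ge\mathbb E\|\phi\|_1/\sqrt d=\sqrt{2/\pi}\,\omega$. By Cauchy–Schwarz,
$$\mathbb E\,\bar x^T\phi\ge\sqrt{2/\pi}\,\omega-\varepsilon-2\sqrt{0.03}\,\omega\ge0.35\,\omega.$$
Thus
$$a_1\ge d/(10\omega).\tag{6}$$

*Intermediate rounds.* For $t<R$, let $Q$ project orthogonally onto the column space of $M_tP_{t+1}$. Its rank is at most $n_{t+1}$. Since $(I-Q)M_tP_{t+1}=0$,
$$M_t(I-P_t)=QM_t(I-P_t)+(I-Q)M_t(I-P_{t+1})(I-P_t).$$
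By (3) and (4), the first term has Frobenius norm at most $\sqrt{W/n_t}$. Its nuclear norm is therefore at most $\sqrt{n_{t+1}W/n_t}=\sqrt{W/B}$. The second term has nuclear norm at most $\|M_t(I-P_{t+1})\|_{\rm nuc}$. With (5),
$$a_t\le\sqrt{W/B}+a_{t+1}.\tag{7}$$

*The last round.* Since $o_1$ is $\mathcal F_R$-measurable,
$$J:=M_R\Lambda_R^{-1/2}=\mathbb E[(\bar x-o_1)Z_R^T\mid\mathcal F_R].$$
Now let $Q$ project orthogonally onto $\operatorname{span}(o_1,\dots,o_k)$. By (2) and (3),
$$\mathbb E\|(I-Q)J\|_{\rm nuc}\le\sqrt{d\,2^{-k}}\le\rho.$$
Let $q=\mathbb P(\bar x\ne o_1\mid\mathcal F_R)$ and $\ell=\sqrt{2\ln(1/\rho)}\le\sqrt k$. For unit vectors $y,y'$, splitting at $|Z_R^Ty'|=\ell$ gives
$$y^TJy'\le2\,\mathbb E\big[\mathbf 1\{\bar x\ne o_1\}\,|Z_R^Ty'|\ \big|\ \mathcal F_R\big]\le2\ell q+2e^{-\ell^2/2}.$$
Hence $\mathbb E\|QJ\|_{\rm nuc}\le k\,\mathbb E\|J\|_{\rm op}\le k(4\rho\sqrt k+2\rho)$, and so $\mathbb E\|J\|_{\rm nuc}\le7k^{3/2}\rho$. Since $n_R=B\rho^2/16$, (4) and (5) give
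$$a_R\le28k^{3/2}\sqrt{W/B}.\tag{8}$$

*Combining the bounds.* Equations (6)–(8) and $R<k$ give $d/(10\omega)\le29k^{3/2}\sqrt{W/B}$. Thus $W\ge cBd^2/(k^3\varepsilon^2)$. Theorem 1 implies $d^2/\omega^2\le CN$, so $W\le CkN$. The claim follows. ∎

### A.2 Seeded Candidate Elimination

For a node $v$ at level $t$, define the normalized gaps and the nearly optimal sets
$$\Delta_v(z)=\frac{\max f_v-f_v(z)}{T_t},\qquad\mathcal L_v(a)=\{z\in\mathbb Z^v:\Delta_v(z)\le a\},\quad a\ge0.$$
The proof uses two lemmas, which are stated and proved after it. Lemma 1 controls the sets $\mathcal L_v(a)$, and Lemma 2 bounds the norm of a random direction.

**Proof of Theorem 3.** The first bound on $N$ follows from the cap $N_0$ and Proposition 1. The output is always within $3\varepsilon/4$ of $\tilde\phi$, so it is correct with probability at least $1-\delta$.

For replicability, it suffices to show that one run returns $\phi(z^*)$ with probability at least $1-\rho/2$. We analyze the algorithm without the cap, and then check that the cap is not reached on the good event. There are at most $dR\le d^2$ non-leaf nodes, and at most $d^2$ non-root nodes.

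*Good seeds.* Put $\nu_0=\alpha^{-1}C_0w_*\sqrt{\kappa/d}$. By Proposition 3,
$$\nu_0^2=\frac{16C_0^4\kappa^2(ww_*)^2}{d\varepsilon^2}\le\frac{C\kappa^4d}{\varepsilon^2}.\tag{9}$$
Consider the following events.

- **(S1)** Every non-leaf node has $|\mathcal L_v(2)|\le14\kappa$.
- **(S2)** Every non-leaf node has $\mathcal L_v(1)\subseteq\prod_{u\text{ child of }v}\mathcal L_u(1)$.
- **(S3)** $\mathcal L_{\rm root}(\rho/8)=\{z^*\}$.
- **(S4)** We have $\nu(y)\le\nu_0\|y\|_2$ for $y=e_1,\dots,e_d$, and for all $y=z-\psi_v$ with $v$ a non-leaf node and $z\in\mathcal L_v(2)$. Moreover, $\|\phi(z^*)-\phi\|_{\mathcal X}\le\varepsilon\|z^*-\psi\|_2/(4\sqrt d)$.

The Gumbel variables are independent of $\psi$, so Lemma 1 applies. It shows that (S1) or (S2) fails with probability at most $32d^2e^{-\kappa}$. It also shows that (S3) fails with probability at most
$$\mathbb E|\mathcal L_{\rm root}(\rho/8)|-1\le e^{\rho/8}-1\le\rho/4.$$

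For (S4), write $\psi=n+\beta$ with $n\in\mathbb Z^d$ and $\beta\in[0,1)^d$, and put $G'_v(z)=G_v(z+n_v)$. Given $O$, the vector $\beta$ is uniform. Given $(O,\zeta)$, the variables $G'_v(z)$ are independent standard Gumbels. Hence $(\beta,G')$ is independent of $O$.

Up to an additive constant, $f_v(n_v+z)$ equals $-\|z-\beta_v\|_2^2$ plus a weighted sum of variables $G'$. Therefore the sets $\mathcal L_v(2)-\psi_v$, the vector $z^*-\psi$ and the event (S1) are determined by $(\beta,G')$.

Condition on $(\beta,G')$. For each nonzero $y$ in (S4), and for $y=z^*-\psi$ if it is nonzero, the direction $O^Ty/\|y\|_2$ is then uniform on the sphere. Note that $\phi(z^*)-\phi=\alpha\Gamma O^T(z^*-\psi)$. Apply Lemma 2 to the norms $\|\Gamma^{-T}\cdot\|_{\mathcal X^*}$ and $\|\Gamma\cdot\|_{\mathcal X}$. The probability that (S1) holds and (S4) fails is at most $(d+14\kappa d^2+1)e^{-\kappa}$.

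*Good observations.* For a node $v$ at level $t\ge1$ and $z\in\mathcal C_v$, let $E_v(z)$ be the sum of the errors of the estimates $h_u(z_u)$ over the children $u$. Then $\hat f_v=f_v+E_v$ on $\mathcal C_v$, up to an additive constant that does not affect the algorithm. We drop this constant. Consider the following events.

- **(O1)** $\|\tilde\phi-\phi\|_{\mathcal X}\le\varepsilon/4$, and $|\hat\psi_i-\psi_i|\le1/4$ for all $i$.
- **(O2)** $|E_v(z)|\le\gamma_tT_t(1+\Delta_v(z))/8$ for all $t\ge1$, all nodes $v$ at level $t$, and all $z\in\mathcal C_v$.

Event (O1) fails with probability at most $\rho/8+2de^{-\kappa}$.

For (O2), condition on the seed and on all pulls preceding iteration $t$ of Step 3. This fixes $\mathcal C_v$ and $\Delta_v$. Different children use disjoint pulls, so $E_v(z)$ is sub-Gaussian with variance proxy $|v|\sigma_t^2\le m_t\sigma_t^2$. The inequality for $z$ thus fails with conditional probability at most
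$$2e^{-\kappa(1+\Delta_v(z))^2}\le2e^{-\kappa}e^{-2\Delta_v(z)}.$$
By Lemma 1,
$$\mathbb E\sum_{z\in\mathbb Z^v}e^{-2\Delta_v(z)}=\int_0^\infty2e^{-2a}\,\mathbb E|\mathcal L_v(a)|\,da\le2.$$
So (O2) fails with probability at most $4d^2e^{-\kappa}$.

All six events therefore hold except with probability at most
$$3\rho/8+52\kappa d^2e^{-\kappa}\le\rho/2.$$
Here we used $\kappa e^{-\kappa}\le e^{-\kappa/2}\le(\rho/d)^6\le\rho/(512d^2)$. Assume from now on that they hold.

*The uncertain sets are correct.* At a leaf, every $z\in\mathcal L_i(1)$ satisfies $|z-\psi_i|\le\sqrt{5/4}$. So (O1) gives $\mathcal L_i(1)\subseteq\mathcal U_i$. All later candidates are assembled from the sets $\mathcal U_i$, so every element $z$ of any $\mathcal U_v$ or $\mathcal C_v$ satisfies
$$\|z-\psi_v\|_\infty\le2.\tag{10}$$

We show by induction that, at levels $1\le t<R$,
$$\mathcal L_v(1)\subseteq\mathcal U_v\subseteq\mathcal L_v(2).\tag{11}$$
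By (S2) and the first inclusion for the children, $\mathcal L_v(1)\subseteq\mathcal C_v$. In particular, $\mathcal C_v$ contains the maximizer of $f_v$. By (O2), every $z\in\mathcal C_v$ satisfies
$$-\frac18-\frac98\Delta_v(z)\le\frac{\hat f_v(z)-\max f_v}{T_t}\le\frac18-\frac78\Delta_v(z).$$
It follows that $|\max\hat f_v-\max f_v|\le T_t/8$.

If $\Delta_v(z)\le1$, then $\hat f_v(z)\ge\max\hat f_v-11T_t/8$, so $z\in\mathcal U_v$. Conversely, if $z\in\mathcal U_v$, then $\frac18-\frac78\Delta_v(z)\ge-\frac18-\frac32$, so $\Delta_v(z)\le2$. This proves (11).

*The output is $\phi(z^*)$.* By (S2) and the first inclusion for the children of the root, $z^*\in\mathcal C_{\rm root}$. Let $z\ne z^*$ be another element of $\mathcal C_{\rm root}$, with gap $\Delta$. By (S3), $\Delta>\gamma_R$. Then (O2) gives
$$\frac{\hat f_{\rm root}(z^*)-\hat f_{\rm root}(z)}{T_R}\ge\Delta-\frac{\gamma_R(2+\Delta)}8\ge\frac78\Delta-\frac{\gamma_R}4>0.$$
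Hence $\hat z=z^*$. By (10) and (S4), $\|\phi(z^*)-\phi\|_{\mathcal X}\le\varepsilon/2$. With (O1), the test in Step 4 passes.

*The cap is not reached.* Let $t\ge2$, let $u$ be a node at level $t-1$, and let $z\in\mathcal U_u$. By (10), (11) and (S4),
$$\nu\big(2(z-z^u)\big)\le2\nu(z-\psi_u)+2\nu(z^u-\psi_u)\le8\nu_0\sqrt{|u|}.$$
Each call in round $t$ therefore takes at most $64\nu_0^2/\sigma_t^2+d+1$ pulls. By (S1) and (11), there are at most $14\kappa\lceil d/m_{t-1}\rceil\le28\kappa d/m_{t-1}$ calls. Both bounds also cover the $2d$ calls of round 1, since $\nu(e_i)\le\nu_0$.

By (9) and $\varepsilon\le1$, the calls of round $t$ take at most
$$C\kappa^{2t+6}\,\frac{d^2}{\varepsilon^2}\cdot\frac{m_t}{m_{t-1}\gamma_t^2}$$
pulls. For $t<R$, the last factor is at most $b$. For $t=R$, it equals
$$64\max\left\{\frac d{b^{R-1}\rho^2},\frac1{\rho^2}\right\}\le64\max\{b,\rho^{-2}\}.$$
The sum over $t$ is at most $N_0$ if the constant in $N_0$ is large enough. This proves replicability.

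*Choosing $R$.* If $\rho\le1/d$, take $R=2$. Then $(d/\rho^2)^{1/2}\le\rho^{-2}$ and $\kappa\le C\ln(2/\rho)$.

Otherwise, take $R=\lceil\sqrt{\ln d/\ln\ln(8d)}\rceil$. Then $\kappa\le C\ln d$ and $(d/\rho^2)^{1/R}\le d^{1/R}\rho^{-2}$, while
$$\kappa^{2R+6}d^{1/R}\le e^{C\sqrt{\ln d\,\ln\ln(8d)}}.$$
Both cases give the second bound on $N$. ∎

**Lemma 1.** *Fix $\psi$. Almost surely, every $f_v$ attains its maximum. At each non-leaf node $v$ the maximizer is unique, and:*

1. *$\mathbb E|\mathcal L_v(a)|\le e^a$ for all $a\ge0$.*
2. *$\mathbb P(|\mathcal L_v(2)|>14\kappa)\le2e^{-\kappa}$.*
3. *For each child $u$ of $v$, $\mathbb P(\exists z\in\mathcal L_v(1):z_u\notin\mathcal L_u(1))\le30e^{-\kappa}$.*

**Proof.** At a leaf, $f_i(z)=\psi_i^2-(z-\psi_i)^2$. Every $z\in\mathcal L_i(a)$ thus has $|z-\psi_i|\le\sqrt{a+1/4}$, and $|\mathcal L_i(a)|\le1+\sqrt{1+4a}\le2e^a$.

We proceed by induction on the level. Let $v$ be at level $t\ge1$, and suppose that each child $u$ attains its maximum and has $\mathbb E|\mathcal L_u(a)|\le2e^a$. Then $\sum_ze^{-\kappa\Delta_u(z)}$ is at least 1 and almost surely finite. Moreover,
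$$\mathbb E\sum_{z\notin\mathcal L_u(1)}e^{-\kappa\Delta_u(z)}\le\int_1^\infty\kappa e^{-\kappa a}\,2e^a\,da\le4e\cdot e^{-\kappa}.\tag{12}$$

Condition on the Gumbel variables below $v$. Since $T_{t-1}/T_t=\kappa$,
$$p(z)\ \propto\ \exp\Big(\sum_uf_u(z_u)/T_t\Big)\ \propto\ \prod_ue^{-\kappa\Delta_u(z_u)}$$
defines a product probability distribution on $\mathbb Z^v$. The variables $Y_z=e^{-G_v(z)}/p(z)$ are independent exponentials with rates $p(z)$, and $f_v(z)=\text{const}-T_t\ln Y_z$.

The rates sum to one. So $Y=\min_zY_z$ is exponential with rate 1, and it is attained at a unique point, which has law $p$. Furthermore,
$$\mathcal L_v(a)=\{z:Y_z\le e^aY\}.$$
Given $Y$ and the minimizer, memorylessness shows that the other points belong to $\mathcal L_v(a)$ independently, with probabilities at most $p(z)(e^a-1)Y$. Consequently,
$$\mathbb P(z\in\mathcal L_v(a))\le p(z)+p(z)(e^a-1)=e^ap(z).\tag{13}$$

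Summing (13) over all $z$ proves part 1 and continues the induction.

For part 3, sum (13) with $a=1$ over all $z$ with $z_u\notin\mathcal L_u(1)$. The $p$-mass of this set is at most the sum in (12). Taking expectations gives the bound $4e^2e^{-\kappa}\le30e^{-\kappa}$.

Finally, the conditional independence gives
$$\mathbb E\,(14/13)^{|\mathcal L_v(2)|-1}\le\mathbb E\,e^{(e^2-1)Y/13}\le2.$$
Part 2 follows from Markov's inequality and $\ln(14/13)\ge1/14$. ∎

**Lemma 2.** *There is a universal constant $C_0$ with the following property. Let $\|\cdot\|$ be a norm on $\mathbb R^d$, let $U$ be uniform on the Euclidean unit sphere, and let $g\sim\mathcal N(0,I_d)$. For $\kappa\ge2$,*
$$\mathbb P\Big(\|U\|>C_0\sqrt{\kappa/d}\;\mathbb E\|g\|\Big)\le e^{-\kappa}.$$

**Proof.** This is a standard consequence of Gaussian concentration. Every $y$ in the dual unit ball satisfies $\sqrt{2/\pi}\,\|y\|_2=\mathbb E|y^Tg|\le\mathbb E\|g\|$. So the norm is Lipschitz with constant at most $\sqrt{\pi/2}\,\mathbb E\|g\|$, and Gaussian concentration gives
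$$(\mathbb E\|g\|^\kappa)^{1/\kappa}\le C\sqrt\kappa\,\mathbb E\|g\|.$$
The length and direction of $g$ are independent, so
$$\mathbb E\|g\|^\kappa=\mathbb E\|g\|_2^\kappa\;\mathbb E\|U\|^\kappa\ge d^{\kappa/2}\,\mathbb E\|U\|^\kappa.$$
Markov's inequality applied to $\|U\|^\kappa$ proves the claim with $C_0=eC$. ∎
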